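\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,fullpage,enumitem}
\usepackage[noend,ruled,linesnumbered]{algorithm2e}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\pb}{\bar{p}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Cluster}{\textsc{Cluster}}
\newcommand{\Eliminate}{\textsc{RandomElimination}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\cut}{cut}
\DeclareMathOperator{\gain}{gain}
\DeclareMathOperator{\rk}{rk}
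\DeclareMathOperator{\Ball}{Ball}

\title{Sparse Regression with Negatively Correlated Features\\
via Resistance Clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Efficient algorithms for sparse linear regression rely on the features being
far from linearly dependent. When the covariance is unknown, existing remedies
need either a small number of degenerate directions or a special graphical
model. We give a polynomial-time algorithm for Gaussian features whose
covariance is diagonally dominant after an unknown rescaling. This class
contains every nonsingular covariance with nonpositive correlations, and it
allows linearly many approximate dependencies, which may overlap and occur at
arbitrary scales. For a $k$-sparse signal in $n$ dimensions, the algorithm
reaches the noise level with $O(k^2\log^2 k\,\log n)$ samples, and it recovers
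noiseless signals exactly. The sample size depends on neither the condition
number nor the signal-to-noise ratio. The class contains the negative-spike
instances that are conjectured to require about $k^2$ samples in polynomial
time, so the exponent of $k$ is optimal under that conjecture. The algorithm
learns an effective resistance metric on the features, clusters them in this
metric, and eliminates one feature at a time.
\end{abstract}

\section{Introduction}

Sparse linear regression is a basic model for learning from fewer samples than
features. We observe $m$ independent copies of $(X,Y)$, where
\begin{equation}\label{eq:model}
X\sim\cN(0,\Sigma),\qquad Y=\ip{w^*}{X}+\cN(0,\sigma^2),
\end{equation}
the noise is independent of $X$, and $w^*\in\R^n$ has at most $k$ nonzero
entries. The goal is to find $\hat w$ with small excess risk
$\norm{\hat w-w^*}_\Sigma^2=(\hat w-w^*)^\top\Sigma(\hat w-w^*)$. For every
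$\Sigma$, exhaustive search over supports makes this risk at most $\sigma^2/10$
with $O(k\log n)$ samples. The Lasso does the same in polynomial time when
$\Sigma$ satisfies a restricted eigenvalue condition~\citep{BRT09,RWY10}.

That condition fails as soon as a few features are nearly linearly dependent.
Negative correlation is a common source of such dependencies. Examples include
shares of a nearly fixed total, measurements centered within groups, and net
flows at the nodes of a network. In each case some sums of features have much
smaller variance than their terms, and the response may depend on just those
sums.

Two approaches to ill-conditioned features have been developed. The first
changes the representation of the features using side information, namely a
dependency graph of small treewidth~\citep{KKMR21} or the matrix $\Sigma$
itself~\citep{KKMR23}. The second learns a better representation from the
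sample. \citet{KKMR24} learn a rescaling of the features after which the Lasso
succeeds with $O((\alpha k^2+h)\log n)$ samples. Their assumption, called
$(\alpha,h)$-rescalability, is that some diagonal rescaling of $\Sigma$ is at
least $I$ on approximately sparse vectors and at most $\alpha I$ plus a matrix
of rank $h$. They and \citet{BDT24} also give evidence that efficient algorithms
need about $k^2$ samples. The hard instance consists of a \emph{single} hidden
group of $k$ features that, up to signs, are negatively correlated and nearly
sum to zero.

These results leave open what happens when there are \emph{many} hidden
dependencies of this kind. Rescaling cannot handle them. For example, take $n/2$
independent pairs, each with correlation $-1+\varepsilon$. Every rescaling of a
pair has condition number at least $1/\varepsilon$, so rescalability forces
$\alpha\ge1/\varepsilon$ or $h\ge n/2$. Disjoint pairs are easy to find by other
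means. In general, however, the groups can overlap and nest, and a dependency
may be invisible until several others have been cancelled. To our knowledge, no
polynomial-time algorithm with $\mathrm{poly}(k,\log n)$ samples was known for
negatively correlated features.

\subsection{Our Contributions}

We show that, up to logarithmic factors, arbitrarily many such dependencies can
be handled with the number of samples that one of them appears to require. Our
algorithm applies whenever $D\Sigma D$ is diagonally dominant for some positive
diagonal matrix $D$. It is given neither $\Sigma$, $D$, nor $\sigma$. From
$m=\Omega(k^2\log^2k\,\log n)$ samples it returns $\hat w$ with
\[
\norm{\hat w-w^*}_\Sigma^2
=O\!\left(\frac{\sigma^2k^2\log^2k\,\log n}{m}\right)
\]
(Theorem~\ref{thm:gaussian}). The condition number enters only the running time,
and only through its logarithm. The result follows from a fixed-design theorem
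that allows arbitrary noise and requires the design to be only spectrally close
to this class on sparse vectors (Theorem~\ref{thm:fixed}). The known hard
instances belong to the class, so the exponent of $k$ is optimal if
negative-spike sparse PCA is hard (Section~\ref{sec:hardness}).

The proof views a diagonally dominant covariance as an electrical network on the
features, and it has three parts. First, we show that random clustering in an
effective resistance metric splits any sparse vector into pieces with little
cancellation between them. Second, we learn a suitable metric from the data.
Each distance is itself defined by a sparse regression problem, so this step
looks circular. We prove that clusters built from an inaccurate metric still let
a greedy algorithm improve that metric, and we iterate. Third, we use the
clusters to draw a feature that lies in the true support with probability
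$\Omega(1/(k\log^2k))$. Conditioning on this feature takes a Schur complement,
which stays in the class, so we can repeat. Progress is measured by the number
of true features found, which is why the signal-to-noise ratio does not appear.

\subsection{Other Related Works}

\citet{KKMM20} give condition-free guarantees when the \emph{inverse} covariance
of $(X,Y)$ is diagonally dominant after rescaling. That class contains the
attractive graphical models. Our assumption is on the covariance itself, whose
inverse is typically dense, and we put no restriction on $w^*$ beyond sparsity.
For covariances with $d$ nonzero entries per row, \citet{KKMR21} give an
algorithm that runs in time about $d^k\,\mathrm{poly}(n)$. \citet{CMS25} handle
arbitrary covariances when the support of $w^*$ is uniformly random. Our
guarantee holds for every support.

Several of our tools have close precedents. Expressing sparse predictors in a
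dictionary adapted to $\Sigma$ is the feature adaptation framework of
\citet{KKMR23}. Our refinement loop is a pairwise counterpart of the smart
scaling procedure of \citet{KKMR24}, which repeatedly improves one conditional
variance per feature. The analysis of the greedy step inside the loop is
standard~\citep{BCDD08}.

The random hierarchy is that of \citet{CKR05} and \citet{FRT04}. We truncate it
at balls with more than $k$ points, in the spirit of local
embeddings~\citep{ABN07}, so that its distortion is $O(\log k)$. Clustering a
known graph by effective resistance was studied by \citet{AALO18}.

\section{Preliminaries}\label{sec:prelim}

Features are indexed by a finite set $V$. We use an extra index $0\notin V$ and
set $v_0=0$ for all $v\in\R^V$. We write $\norm{v}_M^2=v^\top Mv$,
$H_r=\sum_{i=1}^r1/i$, and $\theta(C)=\sum_{u\in C}\theta_u$. Running times count
arithmetic operations on real numbers.

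A symmetric matrix $M$ is \emph{diagonally dominant} if
$M_{uu}\ge\sum_{x\ne u}|M_{ux}|$ for all $u$. We call $M$ \emph{generalized
diagonally dominant} (GDD) if it is positive definite and $DMD$ is diagonally
dominant for some positive diagonal $D$. If $M\succ0$ has nonpositive
off-diagonal entries, then $M^{-1}$ is entrywise nonnegative, and
$D=\mathrm{diag}(M^{-1}\mathbf 1)$ shows that $M$ is GDD. More generally, a
nonsingular Gaussian vector has GDD covariance exactly when it can be generated
by independent sources that each affect at most two coordinates~\citep{BCPT05}.
Let
\[
\kappa(M)=\max_u M_{uu}(M^{-1})_{uu}.
\]
This quantity is invariant under rescaling and lies between $1$ and the
condition number of $M$.

\begin{definition}[Regular design]
A matrix $A\in\R^{m\times V}$ is \emph{$(q,\Lambda)$-regular with witness $M$}
if $M$ is GDD and
$\norm{v}_M^2\le\norm{Av}^2\le\Lambda\norm{v}_M^2$ for every $q$-sparse $v$.
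\end{definition}

Let $\Pi_S$ be the orthogonal projection onto the span of the columns of $A$ in
$S$. \emph{Eliminating} $S$ gives the matrix $A/S=(I-\Pi_S)A_{V\setminus S}$.
The next fact is proved in Appendix~\ref{app:schur}.

\begin{fact}\label{fact:schur}
If $A$ is $(q,\Lambda)$-regular with witness $M$, and $S\subsetneq V$ has
$|S|<q$, then $A/S$ is $(q-|S|,\Lambda)$-regular with a witness $M'$ that
satisfies $\kappa(M')\le\kappa(M)$.
\end{fact}

Now let $M\succ0$ be diagonally dominant. For $u\ne x$ write
$M_{ux}=s_{ux}c_{ux}$ with $c_{ux}\ge0$ and $s_{ux}\in\{\pm1\}$, and let
$g_u=M_{uu}-\sum_{x\ne u}c_{ux}\ge0$. Then
\begin{equation}\label{eq:energy}
\norm{v}_M^2=\sum_ug_uv_u^2+\sum_{\{u,x\}}c_{ux}(v_u+s_{ux}v_x)^2 .
\end{equation}
With $b_{ux}=\mathbf 1_u+s_{ux}\mathbf 1_x$, the \emph{effective resistance} of
the edge $\{u,x\}$ is $R_{ux}=b_{ux}^\top M^{-1}b_{ux}$. For $0\le a\le b$, define
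the clipping function
\[
\phi_{a,b}(z)=\sign(z)\cdot\max\{\min\{|z|,b\}-a,\,0\}.
\]
We apply it to vectors entrywise, and it never enlarges the support. Parts (a)
and (c) below are forms of the Markov property of Dirichlet forms and of the
theorem of \citet{Foster49}.

\begin{fact}\label{fact:energy}
Let $M\succ0$ be diagonally dominant.
\begin{enumerate}[label=(\alph*),noitemsep]
\item If the intervals $[a_i,b_i]$ have disjoint interiors, then
$\sum_i\norm{\phi_{a_i,b_i}(v)}_M^2\le\norm{v}_M^2$.
\item If the vectors $v^{(i)}$ have disjoint supports, then
$\norm{\sum_iv^{(i)}}_M^2\le2\sum_i\norm{v^{(i)}}_M^2$.
\item For every $T\subseteq V$, we have
$\sum_{\{u,x\}\subseteq T}c_{ux}R_{ux}\le|T|$.
\end{enumerate}
\end{fact}

\begin{proof}
(a) The functions $\phi_i=\phi_{a_i,b_i}$ are odd and nondecreasing, and their
sum is $1$-Lipschitz. Hence $\sum_i|\phi_i(z)-\phi_i(z')|\le|z-z'|$, and so
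$\sum_i(\phi_i(z)-\phi_i(z'))^2\le(z-z')^2$. Apply this to each term of
Eq.~\eqref{eq:energy}, with $(z,z')=(v_u,0)$ or $(v_u,-s_{ux}v_x)$.

(b) Each square in Eq.~\eqref{eq:energy} involves at most two of the vectors.

(c) The matrix $Q=\sum_{\{u,x\}\subseteq T}c_{ux}b_{ux}b_{ux}^\top$ satisfies
$0\preceq Q\preceq M$ and has rank at most $|T|$. Thus
$\mathrm{tr}(M^{-1}Q)\le|T|$.
\end{proof}

Given $k\ge1$ and $\Lambda\ge1$, we fix the parameters
\begin{equation}\label{eq:params}
\lambda=1+H_{2k},\quad K=361\Lambda^4\lambda k,\quad
N=\lceil320\Lambda Kk\rceil,\quad L=\lceil8NH_N\rceil,\quad q=L+N+k .
\end{equation}
Thus $q=O(\Lambda^5k^2\log^2(2\Lambda k))$. We have not optimized the constants.

\section{Feature Clustering Algorithms}\label{sec:cluster}

In this section we build a hierarchy of clusters from the design alone. We
assume throughout that $A$ is $(N+k,\Lambda)$-regular with witness $M$.

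For $u\in V$ and $U\subseteq V$ with $|U|\le N+k$, let
\begin{equation}\label{eq:F}
F_u(U)=\max_{\supp v\subseteq U}\bigl(2v_u-\norm{Av}^2\bigr).
\end{equation}
The maximizer satisfies $v_u=\norm{Av}^2=F_u(U)$. Equivalently, $F_u(U)$ is the
least $F\ge0$ such that $v_u^2\le F\norm{Av}^2$ for all $v$ supported in $U$. If
$u\in U$, then $1/F_u(U)$ is the squared residual from regressing column $u$ on
the other columns in $U$. If $u\notin U$, then $F_u(U)=0$.

Our algorithm maintains a family $\cU$ of sets of size at most $N+k$ that
contains all singletons. For $u\in V$ and $x\in V\cup\{0\}$, define
\[
p(u,x)=\max_{U\in\cU}F_u(U\setminus\{x\}),\qquad
P(u,x)=\max_{|U|\le k}F_u(U\setminus\{x\}).
\]
We can compute $p$, whereas $P$ involves a search over supports. By a
\emph{pair} we mean such a $(u,x)$ with $x\ne u$. We call $\cU$
\emph{$\alpha$-accurate} if $P(u,x)\le\alpha\,p(u,x)$ for all pairs. Let $d$ be
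the shortest path metric on $V$ for the positive edge lengths
\[
\ell(u,x)=\frac{p(u,x)}{p(u,0)}+\frac{p(x,u)}{p(x,0)} .
\]
Informally, two features are close if each becomes much harder to predict when
the other is withheld. Let $\Ball(u,r)=\{x\in V:d(u,x)\le r\}$.

\begin{definition}[Random hierarchy]\label{def:hierarchy}
Draw a uniformly random ordering of $V$ and an independent uniform
$\beta\in[0,1)$. Let $r_j=2^{\beta-j}/(8\Lambda)$, and let $J\ge0$ be the first
index for which $r_J$ is smaller than all nonzero distances.
\begin{enumerate}[noitemsep]
\item The \emph{label} of $u$ at radius $r$ is $0$ if $|\Ball(u,r)|>k$.
Otherwise it is the first point of $\Ball(u,r)$ in the ordering.
\item For $0\le j\le J$, two points lie in the same \emph{level-$j$ cluster} if
their labels agree at each of the radii $r_0,\dots,r_j$.
\end{enumerate}
\end{definition}

Each level refines the previous one, and level $J$ consists of singletons. We
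regard clusters at different levels as different objects, even if they are equal
as sets. The property we need from a hierarchy is the following.

\begin{definition}[Splitting]\label{def:split}
Let $w$ have support $T$. A hierarchy \emph{$\Gamma$-splits} $w$ if we can write
$w=\sum_Cw^C$, where $C$ ranges over clusters contained in $T$ and
$\supp w^C\subseteq C$, so that
\[
\sum_C\norm{Aw^C}\sqrt{\theta(C)}\le\sqrt{\Gamma\,\theta(T)}\;\norm{Aw}
\qquad\text{for all }\theta\in\R_{\ge0}^T .
\]
\end{definition}

Algorithm~\ref{alg:cluster} alternates between drawing hierarchies and using
their clusters to enlarge $\cU$. The choice in Line~\ref{line:greedy} is always
possible because $\{u\}\in\cC$, and all sets that the algorithm considers have
size at most $N+k$.

\begin{algorithm}[ht]
\caption{\Cluster}\label{alg:cluster}
\KwData{design $A\in\R^{m\times V}$, sparsity $k$, distortion $\Lambda$}
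\KwResult{a hierarchy on $V$}
Set $\cU\gets\{\{u\}:u\in V\}$\;
\For{$i=1,2,\dots$}{
  Compute $p$ and $d$ from $\cU$, and draw $i+1$ independent random
  hierarchies\;
  Let $\cC$ be the collection of their clusters of size at most $k$\;
  \For{\textnormal{each pair} $(u,x)$}{
    Set $U\gets\{u\}$ and $b\gets0$\;
    \While{$b<N$}{
      Choose $C\in\cC$ with $x\notin C$ that maximizes
      $(F_u(U\cup C)-F_u(U))/|C|$\label{line:greedy}\;
      Set $U\gets U\cup C$ and $b\gets b+|C|$\;
    }
    Add $U$ to $\cU$\;
  }
  \If{\textnormal{for every pair, $p(u,x)$ grew by a factor less than $2$ in
  this round}}{
    \Return a fresh random hierarchy for the current family $\cU$\;
  }
}
\end{algorithm}

\begin{theorem}\label{thm:cluster}
The algorithm \Cluster{} runs in time
$\mathrm{poly}(m,|V|,k,\Lambda,\log2\kappa(M))$. For every fixed $k$-sparse
vector $w$, its output $8K$-splits $w$ with probability at least $1/4$.
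\end{theorem}

Rescaling the columns of $A$ multiplies each function $F_u$ by a constant. It
therefore changes neither the metric, nor the choices of the algorithm, nor the
notions of accuracy and splitting. For the rest of this section we may thus
assume that $M$ itself is diagonally dominant.

Let $\pb$ be defined like $p$, with $\norm{v}_M^2$ in place of $\norm{Av}^2$ in
Eq.~\eqref{eq:F}. Regularity gives $p\le\pb\le\Lambda p$. The first of our four
lemmas compares $d$ with $\pb$ and with the true effective resistances.

\begin{lemma}\label{lem:metric}
For all $u,x\in V$ and $z\in V\cup\{0\}$, the following hold.
\begin{enumerate}[label=(\alph*),noitemsep]
\item $\pb(u,z)\le\pb(u,x)+\pb(x,z)$.
\item If $d(u,x)\le1/(2\Lambda)$, then $\pb(u,x)\le2\Lambda\,d(u,x)\,\pb(u,0)$.
\item If $u\ne x$, then $\pb(u,0)\cdot\min\{d(u,x),1\}\le3\Lambda R_{ux}$.
\end{enumerate}
\end{lemma}

\begin{proof}
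(a) We may assume $u\ne z$. Choose $U\in\cU$ and $v$ supported in
$U\setminus\{z\}$ with $\norm v_M=1$ and $v_u^2=\pb(u,z)$. Let
$a=\min\{|v_u|,|v_x|\}$, and set $v'=\phi_{a,|v_u|}(v)$ and $v''=\phi_{0,a}(v)$.
Both vectors are supported in $U$. Moreover $|v'_u|=|v_u|-a$ and $v'_x=0$, while
$|v''_x|=a$ and $v''_z=0$. By Cauchy--Schwarz and Fact~\ref{fact:energy}(a),
\[
|v_u|=|v'_u|+|v''_x|
\le\sqrt{\pb(u,x)}\,\norm{v'}_M+\sqrt{\pb(x,z)}\,\norm{v''}_M
\le\sqrt{\pb(u,x)+\pb(x,z)} .
\]

(b) Take a shortest path from $u$ to $x$, and let $y$ maximize $\pb(\cdot,0)$ on
it. Adjacent points $a,b$ of the path, taken in either order, satisfy
\[
\pb(a,b)\le\Lambda\,p(a,b)\le\Lambda\,\ell(a,b)\,p(a,0)
\le\Lambda\,\ell(a,b)\,\pb(y,0).
\]
By (a), both $\pb(y,u)$ and $\pb(u,x)$ are at most $\Lambda\,d(u,x)\,\pb(y,0)$.
Using (a) again,
\[
\pb(y,0)\le\pb(y,u)+\pb(u,0)\le\tfrac12\pb(y,0)+\pb(u,0).
\]
Hence $\pb(y,0)\le2\pb(u,0)$, and the claim follows.

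(c) If $v_x=0$, then $v_u^2=(b_{ux}^\top v)^2\le R_{ux}\norm v_M^2$. Thus
$\pb(u,x)\le R_{ux}$, and likewise $\pb(x,u)\le R_{ux}$. The claim is immediate
if $\pb(u,0)\le2R_{ux}$. Otherwise (a) gives
$\pb(x,0)\ge\pb(u,0)-R_{ux}\ge\pb(u,0)/2$, and so
\[
d(u,x)\le\ell(u,x)\le\frac{\Lambda R_{ux}}{\pb(u,0)}
+\frac{\Lambda R_{ux}}{\pb(x,0)}\le\frac{3\Lambda R_{ux}}{\pb(u,0)} .\qedhere
\]
\end{proof}

Next we adapt the argument of \citet{FRT04} to the truncated hierarchy. Let
$\tau(u,x)$ be the sum of $r_j$ over the levels $j$ at which $u$ and $x$ lie in
different clusters.

\begin{lemma}\label{lem:stretch}
For all distinct $u,x\in V$, we have $\E\,\tau(u,x)\le3\lambda\min\{d(u,x),1\}$.
\end{lemma}

\begin{proof}
Since $\tau(u,x)\le2r_0<1$, it suffices to prove the bound $3\lambda\,d(u,x)$.
Let $f(r)$ be the probability, over the ordering, that $u$ and $x$ have different
labels at radius $r$. If $j$ is the first level that separates them, then their
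labels differ at radius $r_j$ and $\tau(u,x)\le2r_j$. Averaging over $\beta$
gives
\[
\E\,\tau(u,x)\le2\,\E\sum_{j\ge0}r_jf(r_j)\le\frac2{\ln2}\int_0^\infty f(r)\,dr .
\]
We have $\Ball(u,r)\subseteq\Ball(x,r+d(u,x))$, and symmetrically. Hence the
radii at which exactly one of the two labels is $0$ have total length at most
$d(u,x)$.

If neither label is $0$, the labels differ exactly when the first point in the
union of the two balls lies in their symmetric difference. List $V$ as
$z_1,z_2,\dots$ by increasing distance to $\{u,x\}$. The point $z_i$ lies in the
symmetric difference for an interval of radii of length at most $d(u,x)$. At such
a radius the union contains $z_1,\dots,z_i$, so $z_i$ comes first with
probability at most $1/i$. Also $i\le2k$, because each ball has at most $k$
points. Therefore $\int f\le(1+H_{2k})\,d(u,x)=\lambda\,d(u,x)$, and $2/\ln2<3$.
\end{proof}

The third lemma is the main structural step. Its bound degrades only linearly in
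the accuracy $\alpha$, and this is what later allows the metric to improve
itself.

\begin{lemma}\label{lem:split}
Let $\cU$ be $\alpha$-accurate with $\alpha\ge1$, and let $w$ be $k$-sparse. A
random hierarchy $\alpha K$-splits $w$ with probability at least $1/2$.
\end{lemma}

\begin{proof}
Let $T=\supp w$. Call a level-$j$ cluster \emph{inner} if it is contained in $T$
and its label at radius $r_j$ is not $0$. Children of inner clusters are inner,
and so is the level-$J$ singleton of every $u\in T$. All sums over $C$ below
range over inner clusters.

\emph{The decomposition.} For an inner cluster $C$, let $b_C=\min_{u\in C}|w_u|$.
Let $a_C=b_{C'}$ if $C$ has an inner parent $C'$, and let $a_C=0$ otherwise. Set
\[
\Delta_C=b_C-a_C\ge0,\qquad
\chi^C=\sum_{u\in C}\sign(w_u)\mathbf 1_u,\qquad
w^C=\Delta_C\chi^C,\qquad
E_C=\norm{\phi_{a_C,b_C}(w)}_M^2 .
\]
For each $u\in T$, the intervals $[a_C,b_C]$ with $C\ni u$ cover $[0,|w_u|]$ and
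have disjoint interiors. Together with Fact~\ref{fact:energy}(a), this gives
\begin{equation}\label{eq:chain}
\sum_{C\ni u}\Delta_C=|w_u|,\qquad\sum_{C\ni u}E_C\le\norm w_M^2 .
\end{equation}
In particular, $w=\sum_Cw^C$.

\emph{The coefficients.} For an inner cluster $C$ at level $j$, let
$t_C=r_j\min_{u\in C}\pb(u,0)$. We claim that
\begin{equation}\label{eq:coef}
\Delta_C^2\le8\alpha\Lambda^2\,t_C\,E_C .
\end{equation}
Let $u\in C$ attain the minimum, and let $z=\phi_{a_C,b_C}(w)$. The vector $z$ is
$k$-sparse and $|z_u|=\Delta_C$. We look for $x\in V\cup\{0\}$ with $z_x=0$ and
$\pb(u,x)\le8\Lambda t_C$. If $j=0$, then $x=0$ works because $8\Lambda r_0\ge1$.
If $j\ge1$, let $C'$ be the parent of $C$. There are three cases.
\begin{itemize}[noitemsep]
\item If $C'$ is inner, let $x$ minimize $|w_x|$ over $C'$, so that $|w_x|=a_C$.
\item If $C'$ has a nonzero label at radius $r_{j-1}$ but is not inner, take
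$x\in C'\setminus T$.
\item If $C'$ has label $0$ at radius $r_{j-1}$, then $\Ball(u,r_{j-1})$ has more
than $k$ points. Take $x\in\Ball(u,r_{j-1})\setminus T$.
\end{itemize}
In the first two cases, both $u$ and $x$ are within $r_{j-1}$ of the label of
$C'$. So in all three cases $z_x=0$ and $d(u,x)\le2r_{j-1}=4r_j<1/(2\Lambda)$,
and Lemma~\ref{lem:metric}(b) gives $\pb(u,x)\le8\Lambda t_C$. Now accuracy and
regularity yield
\[
\Delta_C^2=z_u^2\le P(u,x)\norm{Az}^2\le\alpha\,\pb(u,x)\cdot\Lambda E_C ,
\]
which proves Eq.~\eqref{eq:coef}.

\emph{The norm of a cluster.} Call an edge $\{u,x\}\subseteq T$ \emph{frustrated}
if $s_{ux}w_uw_x>0$. For $u\in T$, let $\gamma_u$ be $g_u$ plus the sum of
$c_{ux}$ over all edges at $u$ that leave $T$ or are frustrated. A frustrated
edge contributes at least $c_{ux}(w_u^2+w_x^2)$ to $\norm w_M^2$, so
\begin{equation}\label{eq:gamma}
\sum_{u\in T}\gamma_uw_u^2\le\norm w_M^2 .
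\end{equation}
Let $\cut(C)=\sum_{u\in C,\,x\in T\setminus C}c_{ux}$. In $\norm{\chi^C}_M^2$, an
edge inside $C$ contributes $4c_{ux}$ if it is frustrated and nothing otherwise.
An edge with exactly one endpoint in $C$ contributes $c_{ux}$. Hence
\begin{equation}\label{eq:chi}
\norm{\chi^C}_M^2\le\cut(C)+2\gamma(C).
\end{equation}

\emph{The good event.} Let $Z=\sum_Ct_C\cut(C)$. Summing over ordered pairs, and
then using Lemma~\ref{lem:stretch}, Lemma~\ref{lem:metric}(c) and
Fact~\ref{fact:energy}(c), we get
\[
\E Z\le\sum_{\substack{u,x\in T\\u\ne x}}c_{ux}\,\pb(u,0)\,\E\,\tau(u,x)
\le9\Lambda\lambda\sum_{\substack{u,x\in T\\u\ne x}}c_{ux}R_{ux}
\le18\Lambda\lambda k .
\]
With probability at least $1/2$ we therefore have $Z\le36\Lambda\lambda k$.
Assume this from now on.

\emph{Summing up.} Fix $\theta\in\R_{\ge0}^T$. Eq.~\eqref{eq:chain} gives
$\sum_CE_C\,\theta(C)\le\theta(T)\norm w_M^2$. By Eq.~\eqref{eq:coef} and
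Cauchy--Schwarz,
\[
\sum_C\Delta_C\sqrt{\cut(C)\,\theta(C)}
\le\sqrt{8\alpha\Lambda^2Z}\,\Bigl(\sum_CE_C\,\theta(C)\Bigr)^{1/2}
\le17\sqrt{\alpha\Lambda^3\lambda k\,\theta(T)}\;\norm w_M .
\]
A cluster that equals its inner parent as a set has $\Delta_C=0$. So the clusters
with $\Delta_C>0$ are distinct members of a laminar family on $T$, and there are
at most $2k$ of them. Eqs.~\eqref{eq:chain} and~\eqref{eq:gamma} give
$\sum_C\Delta_C^2\gamma(C)\le\sum_u\gamma_uw_u^2\le\norm w_M^2$. Using
$\theta(C)\le\theta(T)$ and Cauchy--Schwarz again,
\[
\sum_C\Delta_C\sqrt{2\gamma(C)\,\theta(C)}\le2\sqrt{k\,\theta(T)}\;\norm w_M .
\]
By Eq.~\eqref{eq:chi}, adding these two bounds shows that
\[
\sum_C\norm{w^C}_M\sqrt{\theta(C)}
\le19\sqrt{\alpha\Lambda^3\lambda k\,\theta(T)}\;\norm w_M .
\]
Finally, $\norm{Aw^C}\le\sqrt\Lambda\,\norm{w^C}_M$ and $\norm w_M\le\norm{Aw}$.
Since $K=19^2\Lambda^4\lambda k$, the lemma follows.
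\end{proof}

The last lemma shows that the algorithm is unlikely to stop while $\cU$ is
inaccurate.

\begin{lemma}\label{lem:improve}
Suppose that at the start of round $i$, the maximum $\alpha$ of $P(u,x)/p(u,x)$
over all pairs is at least $8$. Conditioned on the earlier rounds, \Cluster{}
returns in round $i$ with probability at most $2^{-i-1}$.
\end{lemma}

\begin{proof}
Let $(u,x)$ attain the maximum, and write $P=P(u,x)$. There is a $k$-sparse
vector $w$ with $w_x=0$ and $w_u=\norm{Aw}^2=P$. By Lemma~\ref{lem:split}, with
probability at least $1-2^{-i-1}$ one of the hierarchies of this round
$\alpha K$-splits $w$. Assume that it does. Taking $\theta\equiv1$, we obtain
$w=\sum_Cw^C$, where each $C$ belongs to $\cC$ and avoids $x$, and
\[
\sum_C\norm{Aw^C}\sqrt{|C|}\le\sqrt{\alpha KkP}.
\]

Consider an execution of Line~\ref{line:greedy} for the pair $(u,x)$ at which
$F_u(U)\le P/4$, and let $\varrho$ be the maximum ratio found there. Let $v$ be
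the maximizer in Eq.~\eqref{eq:F}, and define the linear functional
$\psi(z)=z_u-\ip{Av}{Az}$. Evaluating the objective at $v+tw^C$ shows that
\[
\varrho|C|\ge F_u(U\cup C)-F_u(U)\ge2t\,\psi(w^C)-t^2\norm{Aw^C}^2
\qquad\text{for all }t\in\R .
\]
Hence $\psi(w^C)\le\sqrt{\varrho|C|}\,\norm{Aw^C}$, and summing over $C$ gives
$\psi(w)\le\sqrt{\varrho\,\alpha KkP}$. On the other hand,
$\psi(w)\ge P-\sqrt{F_u(U)P}\ge P/2$. It follows that
$\varrho\ge P/(4\alpha Kk)$.

The value $F_u(U)$ never decreases, and the sizes of the chosen clusters add up
to at least $N\ge8Kk$. So the final set $U$ satisfies
\[
F_u(U)\ge\min\Bigl\{\frac P4,\frac{2P}\alpha\Bigr\}=\frac{2P}{\alpha}=2p(u,x).
\]
Since $x\notin U$, adding $U$ to $\cU$ at least doubles $p(u,x)$, and the
algorithm does not return in this round.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cluster}]
At all times, every pair satisfies
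\[
\frac1{\Lambda M_{uu}}\le F_u(\{u\})\le p(u,x)\le(M^{-1})_{uu}.
\]
The $|V|^2$ values $p(u,x)$ never decrease, and every round but the last doubles
one of them. So there are at most $1+|V|^2\log_2(\Lambda\kappa(M))$ rounds. The
same bounds give $\ell(u,x)\ge1/(\Lambda\kappa(M))$, so a hierarchy has
$O(\log(2\Lambda\kappa(M)))$ levels. Each round consists of a shortest path
computation, the construction of its hierarchies, and polynomially many least
squares problems. This proves the running time bound.

By Lemma~\ref{lem:improve}, the final family is $8$-accurate with probability at
least $1-\sum_{i\ge1}2^{-i-1}=1/2$. Given such a family, the fresh hierarchy
$8K$-splits $w$ with probability at least $1/2$ by Lemma~\ref{lem:split}.
\end{proof}

\section{Guarantees for Sparse Regression}\label{sec:regression}

We now bring in the responses. Algorithm~\ref{alg:eliminate} scores each feature
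by the best average gain of a small cluster that contains it. It then eliminates
one feature, chosen with probability inversely proportional to its rank, and
clusters the remaining features again.

\begin{algorithm}[ht]
\caption{\Eliminate}\label{alg:eliminate}
\KwData{design $A\in\R^{m\times n}$, response $y\in\R^m$, parameters
$k,\Lambda,\delta$}
\KwResult{a vector $\hat w$ with at most $L$ nonzero entries}
\For{\textnormal{each of $\lceil\log_2(2/\delta)\rceil$ independent trials}}{
  Set $S\gets\emptyset$\;
  \While{$|S|<\min\{L,n\}$}{
    Run \Cluster{} on $A/S$, and let $\cC$ be its clusters of size at most $k$\;
    For each $C\in\cC$, set $\gain(C)\gets\norm{(\Pi_{S\cup C}-\Pi_S)y}^2$\;
    For each $u\notin S$, set
    $\theta_u\gets\max\{\gain(C)/|C|:u\in C\in\cC\}$\;
    Rank the features outside $S$ by decreasing $\theta_u$\;
    Draw $r\in\{1,\dots,\min\{N,n-|S|\}\}$ with probability proportional to
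    $1/r$\;
    Add the feature of rank $r$ to $S$\;
  }
  Compute the least squares fit of $y$ on the columns in $S$\;
}
\Return the fit $\hat w$ with the smallest residual $\norm{y-A\hat w}$\;
\end{algorithm}

\begin{theorem}\label{thm:fixed}
Let $q$ be as in Eq.~\eqref{eq:params}, and let $A$ be $(q,\Lambda)$-regular with
witness $M$. Let $y=Aw^*+\xi$, where $w^*$ is $k$-sparse and $\xi\in\R^m$ is
arbitrary, and let $\nu=\max_{|U|\le q}\norm{\Pi_U\xi}$. Then \Eliminate{} runs
in time $\mathrm{poly}(m,n,\Lambda,\log2\kappa(M),\log(2/\delta))$, and with
probability at least $1-\delta/2$ its output satisfies
\[
\norm{A(\hat w-w^*)}\le5\nu .
\]
\end{theorem}

The proof rests on the following analysis of a single elimination. Let
$\eta_S=(I-\Pi_S)Aw^*$ be the part of the signal that $S$ does not explain.

\begin{lemma}\label{lem:hit}
In the setting of Theorem~\ref{thm:fixed}, suppose that an iteration of the while
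loop starts with $\norm{\eta_S}>2\nu$. Conditioned on the past, it adds an element
of $\supp w^*$ to $S$ with probability at least $k/(4NH_N)$.
\end{lemma}

\begin{proof}
Let $B=A/S$ and $\eta=\eta_S$. Let $w$ be the restriction of $w^*$ to the features
outside $S$, and let $T=\supp w$. Then $\eta=Bw$. Since $|S|<L$,
Fact~\ref{fact:schur} shows that $B$ is $(N+k,\Lambda)$-regular. By
Theorem~\ref{thm:cluster}, with probability at least $1/4$ the hierarchy
$8K$-splits $w$ with respect to $B$. Fix such a hierarchy.

If $v$ is $(N+k)$-sparse, then $Bv$ is orthogonal to the columns in $S$ and lies
in the span of at most $q$ columns of $A$. Therefore
\begin{equation}\label{eq:noise}
|\ip y{Bv}-\ip\eta{Bv}|=|\ip\xi{Bv}|\le\nu\norm{Bv}
\le\tfrac12\norm\eta\norm{Bv}.
\end{equation}
Note also that $\Pi_{S\cup C}-\Pi_S$ is the projection onto the span of the
columns of $B$ in $C$.

We first show that $T$ has a large total score. Every $C\in\cC$ satisfies
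$\gain(C)\le\theta(C)$. Eq.~\eqref{eq:noise} and Definition~\ref{def:split} give
\[
\tfrac12\norm\eta^2\le\ip y{Bw}=\sum_C\ip y{Bw^C}
\le\sum_C\norm{Bw^C}\sqrt{\gain(C)}\le\sqrt{8K\theta(T)}\,\norm\eta .
\]
Hence
\begin{equation}\label{eq:lower}
\theta(T)\ge\frac{\norm\eta^2}{32K}.
\end{equation}

Next we show that few features have a large score. Let $\theta_{(r)}$ be the score
of rank $r$, where $r\le\min\{N,n-|S|\}$. For each of the top $r$ features, take a
cluster that attains its score. The clusters come from one hierarchy, so the
maximal sets among them are disjoint, and they cover at least $r$ features. We can
thus choose disjoint clusters $C_1,C_2,\dots$ with total size between $r$ and
$r+k$, each satisfying $\gain(C_i)\ge\theta_{(r)}|C_i|$. Let
$G=\sum_i\gain(C_i)\ge r\theta_{(r)}$.

Write $(\Pi_{S\cup C_i}-\Pi_S)y=Bv^{(i)}$ with $\supp v^{(i)}\subseteq C_i$, and
let $v=\sum_iv^{(i)}$. Fact~\ref{fact:energy}(b) is invariant under rescaling, so
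it applies to the witness of $B$. With regularity, it gives
$\norm{Bv}^2\le2\Lambda\sum_i\norm{Bv^{(i)}}^2=2\Lambda G$. By
Eq.~\eqref{eq:noise},
\[
G=\ip y{Bv}\le\tfrac32\norm\eta\sqrt{2\Lambda G}.
\]
So $G\le5\Lambda\norm\eta^2$, and
\begin{equation}\label{eq:upper}
\theta_{(r)}\le\frac{5\Lambda\norm\eta^2}r .
\end{equation}

Let $\rk(u)$ be the rank of $u$. A feature of rank greater than $N$ has score at
most $\theta_{(N)}$. Since $\eta\ne0$, Eqs.~\eqref{eq:lower} and~\eqref{eq:upper}
imply
\[
\sum_{u\in T}\frac1{\min\{\rk(u),N\}}\ge\frac1{160\Lambda K}\ge\frac{2k}N .
\]
The features of rank greater than $N$ contribute at most $k/N$ to this sum, so
the others contribute at least $k/N$. The sampled feature therefore lies in $T$
with probability at least $k/(NH_N)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
The running time follows from Theorem~\ref{thm:cluster} and
Fact~\ref{fact:schur}.

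Consider one trial, and call an iteration \emph{active} if it starts with
$\norm{\eta_S}>2\nu$. At most $k$ iterations add an element of $\supp w^*$. By
Lemma~\ref{lem:hit}, the expected number of active iterations is therefore at most
$4NH_N\le L/2$. The norm of $\eta_S$ does not increase as $S$ grows, and it is
zero if $S$ contains every feature. So if the trial ends with
$\norm{\eta_S}>2\nu$, it had $L$ active iterations. By Markov's inequality this
happens with probability at most $1/2$.

Hence, with probability at least $1-\delta/2$, some trial ends with
$\norm{\eta_S}\le2\nu$. Let $w'$ be its fit, and let $e'=A(w'-w^*)$. Then
$e'=\Pi_S\xi-\eta_S$, so $\norm{e'}\le3\nu$. Let $e=A(\hat w-w^*)$. The choice of
$\hat w$ gives $\norm{\xi-e}^2\le\norm{\xi-e'}^2$. Each of $e$ and $e'$ lies in the
span of at most $L+k\le q$ columns, so expanding the squares yields
\[
\norm e^2-2\nu\norm e\le\norm{e'}^2+2\nu\norm{e'}\le15\nu^2 .
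\]
Thus $(\norm e-\nu)^2\le16\nu^2$, and $\norm e\le5\nu$.
\end{proof}

Our main result follows by standard concentration bounds.

\begin{theorem}\label{thm:gaussian}
There is an absolute constant $C_0$ with the following property. Let $n\ge2$, let
$\Sigma\in\R^{n\times n}$ be GDD, let $w^*$ be $k$-sparse, and let $\sigma\ge0$
and $\delta\in(0,1)$. Put
\[
m_0=k^2\log^2(2k)\log n+\log(1/\delta).
\]
Given $k$, $\delta$ and $m\ge C_0m_0$ samples from Eq.~\eqref{eq:model}, with
probability at least $1-\delta$ the algorithm \Eliminate{} with $\Lambda=2$ halts
in time $\mathrm{poly}(m,n,\log2\kappa(\Sigma))$ and returns $\hat w$ with
\[
\norm{\hat w-w^*}_\Sigma^2\le C_0\,\sigma^2\,\frac{m_0}m .
\]
In particular, $\hat w=w^*$ when $\sigma=0$.
\end{theorem}

\begin{proof}
Let $A$, $y$ and $\xi$ be the sample matrix, the responses and the noise, each
divided by $\sqrt m$. Let $r=\min\{q,n\}$ and $t=\sqrt{2\ln(6n^q/\delta)}$. Then
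$(\sqrt r+t)^2=O(m_0)$, so $\sqrt r+t\le\sqrt m/8$ if $C_0$ is large enough.

We use two Gaussian tail bounds~\citep{DS01}. The singular values of an
$m\times r$ standard Gaussian matrix lie within $\sqrt r+t$ of $\sqrt m$, except
with probability $2e^{-t^2/2}$. A standard Gaussian vector in at most $r$
dimensions has norm at most $\sqrt r+t$, except with probability $e^{-t^2/2}$. For
each of the at most $n^q$ sets $U$ of size $r$, apply the first bound to
$\sqrt m\,A_U\Sigma_{U,U}^{-1/2}$, and apply the second to $\Pi_U\xi$ conditioned
on $A$. With probability at least $1-\delta/2$, we get
\[
\tfrac23\norm v_\Sigma^2\le\norm{Av}^2\le\tfrac43\norm v_\Sigma^2
\quad\text{for all $q$-sparse $v$},\qquad
\nu\le\frac{\sigma(\sqrt r+t)}{\sqrt m}.
\]
On this event $A$ is $(q,2)$-regular with witness $\frac23\Sigma$. The vector
$\hat w-w^*$ is $q$-sparse, so Theorem~\ref{thm:fixed} gives
$\norm{\hat w-w^*}_\Sigma^2\le\frac32\cdot25\nu^2=O(\sigma^2m_0/m)$, except with
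further probability $\delta/2$.
\end{proof}

If we only assume $M\preceq\Sigma\preceq\Lambda_0M$ for some GDD matrix $M$, the
same proof applies with $\Lambda=2\Lambda_0$ and witness $\frac23M$. The factor
$k^2\log^2(2k)$ in $m_0$ then becomes $\Lambda_0^5k^2\log^2(2\Lambda_0k)$.

\section{Conditional Optimality}\label{sec:hardness}

Let $z\in\R^n$ be a uniformly random vector with exactly $k\ge2$ nonzero entries,
each equal to $\pm1/\sqrt k$, and let $\Sigma_z=I-(1-\frac1{2k})zz^\top$.
\emph{Near-critical negative-spike sparse PCA} is the problem of distinguishing
samples of $\cN(0,I)$ from samples of $\cN(0,\Sigma_z)$. The low-degree lower
bounds of \citet{KKMR24} and \citet{BDT24} support the conjecture that, for every
$\varepsilon>0$, no polynomial-time algorithm solves it for all $k$ and $n$ with
vanishing error and $O(k^{2-\varepsilon}\log n)$ samples. The following reduction
is theirs. We repeat it to check that its instances lie in our class.

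\begin{proposition}
Suppose that a polynomial-time algorithm uses $m$ samples and achieves
$\norm{\hat w-w^*}_\Sigma^2\le\sigma^2/10$ with probability $1-\delta$ on every
$k$-sparse instance in dimension $n-1$ whose covariance is diagonally dominant
with condition number at most $2k$. Then the testing problem above can be solved
in polynomial time with $m+O(\log n)$ samples and error probability at most
$\delta+1/n$.
\end{proposition}

\begin{proof}
In a row of $\Sigma_z$ indexed by $\supp z$, the diagonal entry is at least
$1-1/k$, and there are $k-1$ other nonzero entries, each of magnitude at most
$1/k$. The remaining rows are rows of $I$. So $\Sigma_z$ and its principal
submatrices are diagonally dominant, with eigenvalues in $[1/(2k),1]$.

For each $i$, use the algorithm to regress $X_i$ on the other coordinates. We have
$\Sigma_z^{-1}=I+(2k-1)zz^\top$. Under $\cN(0,\Sigma_z)$, the instance for
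$i\in\supp z$ is therefore $(k-1)$-sparse with noise variance $k/(3k-1)\le1/2$.
With probability $1-\delta$, its fitted predictor has mean squared error at most
$0.55$. Under $\cN(0,I)$, every predictor of every coordinate has mean squared
error at least $1$. Prediction errors on fresh samples are Gaussian, so
$O(\log n)$ such samples estimate all $n$ mean squared errors within a factor
$1\pm0.1$, except with probability $1/n$. We report a spike if some estimate is
below $3/4$.
\end{proof}

\section{Conclusion}

We gave a polynomial-time algorithm for sparse regression under every generalized
diagonally dominant Gaussian covariance, and in particular under arbitrary
negative correlations. It reaches the noise level with $O(k^2\log^2k\,\log n)$
samples, whatever the number and scale of the approximate dependencies. The upper
bound is unconditional. If negative-spike sparse PCA is hard, it determines the
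sample complexity of efficient algorithms for this class up to a factor
$k^{o(1)}$.

Two questions remain. For $m$ much larger than $k^2$, our error bound exceeds that
of exhaustive search by a factor $k\log^2k$, and the reduction in
Section~\ref{sec:hardness} does not show that this is necessary. We also do not
know whether the method tolerates an additional low-rank term in the covariance,
as the rescaled Lasso does.

\appendix
\section{Elimination Preserves Regularity}\label{app:schur}

It is classical that Schur complements preserve diagonal dominance~\citep{CM79}.
See also \citet{FGPSW20} for the case of nonpositive off-diagonal entries and its
interpretation as vertex elimination. We include the short argument with signs.

\begin{proof}[Proof of Fact~\ref{fact:schur}]
Let $W=V\setminus S$ and $M'=M_{W,W}-M_{W,S}M_{S,S}^{-1}M_{S,W}\succ0$. For $v$
supported in $W$,
\[
\norm v_{M'}^2=\min_{\supp z\subseteq S}\norm{v+z}_M^2,\qquad
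\norm{(A/S)v}^2=\min_{\supp z\subseteq S}\norm{A(v+z)}^2 .
\]
If $v$ is $(q-|S|)$-sparse, then each $v+z$ is $q$-sparse, and so
$\norm v_{M'}^2\le\norm{(A/S)v}^2\le\Lambda\norm v_{M'}^2$. We also have
$M'_{uu}\le M_{uu}$ and $(M')^{-1}=(M^{-1})_{W,W}$, which gives
$\kappa(M')\le\kappa(M)$.

It remains to show that $M'$ is GDD. Schur complements commute with diagonal
rescaling and can be taken one index at a time. So we may assume that $M$ is
diagonally dominant and $S=\{y\}$. For every $u\in W$,
\begin{align*}
\sum_{x\in W\setminus\{u\}}|M'_{ux}|
&\le\sum_{x\in W\setminus\{u\}}|M_{ux}|
+\frac{|M_{uy}|}{M_{yy}}\sum_{x\in W\setminus\{u\}}|M_{yx}|\\
&\le\bigl(M_{uu}-|M_{uy}|\bigr)+\frac{|M_{uy}|}{M_{yy}}\bigl(M_{yy}-|M_{uy}|\bigr)
=M_{uu}-\frac{M_{uy}^2}{M_{yy}}=M'_{uu}.\qedhere
\end{align*}
\end{proof}

\end{document}
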